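# Stochastic Prescriptions for the Matrix Kesten Process: from the Inverse-Wishart Ensemble to the O(n) Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix Kesten process $\mathrm d\mathbf V=(\mathbf 1+m\mathbf V)\,\mathrm dt+\sigma\sqrt{\mathbf V}\,\mathrm d\mathbf H\sqrt{\mathbf V}$, on real symmetric or complex Hermitian matrices, has been solved in the Itô prescription, where its stationary state is the inverse-Wishart ensemble. We ask what happens in a general prescription $\alpha\in[0,1]$, with $\alpha=0$ for Itô and $\alpha=\frac12$ for Stratonovich. For a scalar, $\alpha$ only shifts $m$. For a matrix, we prove that the stationary state, whenever it exists, is the $O(n)$ matrix model with $n=8\alpha-2$.

We then let the size $N$ grow, with fixed parameters for which the scalar process has a stationary state. For $0<\alpha<\frac12$, the limiting spectrum has a power-law tail of exponent $\theta=\frac1\pi\arccos\sqrt{2\alpha}$. The largest eigenvalues, divided by $N^{1/\theta-1}$, converge to a point process which we characterize. This establishes the hard-edge limit of the $O(n)$ model with Gaussian potential for all $-2<n<2$ and all Dyson indices $\beta>0$. For $\alpha=\frac12$, we find $\log\lambda_{\max}\sim\pi\sigma\sqrt{2N/|m|}$ in probability. For $\alpha>\frac12$, the stationary state disappears at large $N$. We also classify the noise terms $f(\mathbf V)\,\mathrm d\mathbf H f(\mathbf V)$, with $f$ smooth and positive, for which the eigenvalues admit a zero-flux stationary measure.

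**Keywords:** random matrices, Kesten process, Itô and Stratonovich prescriptions, $O(n)$ model, hard edge, trapped fermions.

# Introduction

A bank may compute interest on the balance at the start of each period, at its end, or on an average of the two. If the rate fluctuates like a white noise, this choice still matters when the periods become infinitely short: it is the choice of a stochastic prescription. Its effect on a single account is mild, since it only shifts the mean rate. We show that for a matrix it decides the behaviour of the largest eigenvalues.

The model is the continuous matrix version of Kesten's recursion, introduced by Gautié, Bouchaud and Le Doussal [2] and developed in Gautié's thesis [1]. It is read there in the sense of Itô. Its stationary state is inverse-Wishart, and for fixed parameters its largest eigenvalues are of order $N$, with Bessel statistics. The same stationary state arises for the different noise terms of Rider–Valkó [3] and Grabsch–Texier [4]. Since then, the discrete recursion has been studied at finite $N$ by Kołodziejek and Szpojankowski [5]. In the free limit, Belinschi, Kołodziejek and Szpojankowski proved that the critical tail exponent is universally $\frac12$ when the noise has finite variance [6].

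The thesis observes that the form of the noise and the prescription must be matched for a matrix process to be solvable [1, Sec. III.2]. This suggests a question which does not seem to have been asked:

> *What is the stationary state of the Kesten process itself in the Stratonovich prescription, or in an intermediate one?*

Intermediate prescriptions are physical, as they are produced by coloured noise with delayed feedback [7]. The answer is summarized below, for fixed parameters such that the scalar process has a stationary state. The first line is the result of [1, 2].

| Prescription | Stationary state | Largest eigenvalue at large $N$ |
|---|---|---|
| $\alpha=0$ | inverse-Wishart, or $O(-2)$ | order $N$ |
| $0<\alpha<\frac12$ | $O(8\alpha-2)$ | order $N^{1/\theta-1}$, with $\cos\pi\theta=\sqrt{2\alpha}$ |
| $\alpha=\frac12$ | $O(2)$ | $\exp\big((1+o(1))\,\pi\sigma\sqrt{2N/\lvert m\rvert}\big)$ |
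| $\frac12<\alpha\le1$ | none once $N$ is large | – |

The $O(n)$ model was introduced by Kostov to count loops on random surfaces [8]. Its global statistics are well understood [9, 10, 11], and its density near a hard edge was computed for $0<n<2$ by Borot and Nadal [10] with a saddle-point method. The published results we know on the scale of individual eigenvalues at the hard edge concern special values of $n$. These are the $\beta$-ensembles $n=-2$ and $n=0$ [12, 13] and, for $\beta=2$, the biorthogonal ensemble $n=-1$ [14] and the Bures ensemble $n=1$ [15, 16]. They rely on bidiagonal, determinantal or Pfaffian structures. The argument given here needs none of these and covers the whole range $-2<n<2$.

The outline is as follows. The first chapter solves the stationary state at finite $N$ and classifies the solvable noise terms. The second chapter treats large matrices for $0<\alpha<\frac12$, and the third treats the Stratonovich point. Each chapter ends with a perspective, and two computations are placed in the appendices.

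# Chapter I. Stationary state in an arbitrary prescription

In section I.1 we derive the eigenvalue evolution for a general noise term. In section I.2 we solve the Kesten case, and in section I.3 we determine which other cases can be solved in the same way.

## I.1 Matrix prescriptions

### a) Definition

Let $\mathbf H_t$ be the $N\times N$ Dyson Brownian motion, real symmetric for $\beta=1$ and complex Hermitian for $\beta=2$, with
$$\mathbb E[\mathrm dH_{ij}\,\mathrm dH_{kl}]=\big(\delta_{il}\delta_{jk}+(\tfrac2\beta-1)\,\delta_{ik}\delta_{jl}\big)\,\mathrm dt .$$
Let $\sigma>0$, and let $f>0$ and $g$ be smooth functions on an open interval $I$. On matrices with spectrum in $I$, consider
$$\mathrm d\mathbf V=g(\mathbf V)\,\mathrm dt+\sigma f(\mathbf V)\,\mathrm d\mathbf H\,f(\mathbf V). \tag{I.1}$$
In prescription $\alpha$, the factors $f$ are evaluated at $\mathbf V+\alpha\,\mathrm d\mathbf V$. Expanding to order $\mathrm dt$ gives the Itô equation with the additional drift $\alpha\sigma^2\boldsymbol\Delta(\mathbf V)$, where
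$$\boldsymbol\Delta(\mathbf V)=\frac{\mathrm d}{\mathrm d\varepsilon}\,\mathbb E\big[f(\mathbf V_\varepsilon)\mathbf H_1f(\mathbf V_\varepsilon)\big]\Big|_{\varepsilon=0},\qquad \mathbf V_\varepsilon=\mathbf V+\varepsilon f(\mathbf V)\mathbf H_1f(\mathbf V),$$
the derivative being taken inside the expectation. We take this Itô equation as the definition of (I.1). For $\alpha=\frac12$ it is the Stratonovich equation.

### b) Eigenvalue evolution

Let $\lambda_1>\dots>\lambda_N$ be the eigenvalues, and write $f_i=f(\lambda_i)$, $g_i=g(\lambda_i)$. In an eigenbasis, the derivative of $f(\mathbf V)$ multiplies the entry $(i,j)$ of a perturbation by $\frac{f_i-f_j}{\lambda_i-\lambda_j}$, or by $f_i'$ if $i=j$. Hence $\boldsymbol\Delta$ is diagonal in this basis, with
$$\Delta_{ii}=\frac4\beta f_i^3f_i'+2\sum_{j\ne i}f_i^2f_j\,\frac{f_i-f_j}{\lambda_i-\lambda_j}. \tag{I.2}$$
Second-order perturbation theory adds the drift $\sigma^2\sum_{j\neq i}f_i^2f_j^2/(\lambda_i-\lambda_j)$ to $\lambda_i$. On functions of the eigenvalues, the generator is therefore
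$$\sum_i\frac{\sigma^2}{\beta}f_i^4\partial_i^2+\sum_i\Big(g_i+\frac{4\alpha\sigma^2}{\beta}f_i^3f_i'+\sigma^2f_i^4\sum_{j\ne i}\phi(\lambda_i,\lambda_j)\Big)\partial_i ,$$
where
$$\phi(x,y)=\frac1{x-y}\Big((1-2\alpha)\frac{f(y)^2}{f(x)^2}+2\alpha\frac{f(y)}{f(x)}\Big).$$
This operator is symmetric for a positive density $P(\vec\lambda)$ exactly when the probability flux vanishes, that is, when
$$\partial_i\log P=\frac{\beta g_i}{\sigma^2f_i^4}+4(\alpha-1)\frac{f_i'}{f_i}+\beta\sum_{j\ne i}\phi(\lambda_i,\lambda_j),\qquad 1\le i\le N. \tag{I.3}$$

## I.2 The Kesten process and the O(n) model

The Kesten process is the case $f(\lambda)=\sqrt\lambda$, $g(\lambda)=1+m\lambda$ on $I=(0,\infty)$. Let us set
$$n=8\alpha-2,\qquad \nu=1-2\alpha-\frac{\beta m}{\sigma^2},\qquad \nu_k=k\nu+\beta(1-2\alpha)\frac{k(k-1)}2 .$$

> **Theorem 1.** Let $\beta\in\{1,2\}$, $\alpha\in[0,1]$, $m\in\mathbb R$ and $\sigma>0$. Started from a positive definite matrix, the Kesten process exists and is positive definite for all times. It has a stationary distribution if and only if $\nu>0$ and $\nu_N>0$. This distribution is then unique, reversible and rotation-invariant, and the process converges to it in law. Under it, the variables $s_i=\lambda_i^{-1/2}$ have the density
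> $$\boxed{\;p(\vec s)\ \propto\ \prod_{i<j}\frac{(s_j-s_i)^\beta}{(s_i+s_j)^{\beta n/2}}\ \prod_i s_i^{2\nu-1}e^{-\beta s_i^2/\sigma^2}\;} \tag{I.4}$$
> on $0<s_1<\dots<s_N$. Moreover, for each $k$,
> $$\mathbb P(\lambda_k>x)=x^{-\min(\nu_k,\nu_N)+o(1)}\qquad (x\to\infty). \tag{I.5}$$

Equation (I.4) is the eigenvalue density of the $O(n)$ model with Gaussian potential. Let us prove the theorem.

**Zero-flux solution.** The one-body terms of (I.3) integrate to the weight $\lambda^{-1-\nu}e^{-\beta/(\sigma^2\lambda)}$. For the interaction, we use $\lambda\partial_\lambda=-\frac12s\partial_s$ and
$$\lambda_i\,\phi(\lambda_i,\lambda_j)=\frac{(1-2\alpha)s_i^2+2\alpha s_is_j}{s_j^2-s_i^2}=-\frac{s_i}2\,\partial_{s_i}\Big[\log|s_i-s_j|-\frac n2\log(s_i+s_j)\Big].$$
So (I.3) has a solution $P$, which becomes (I.4) in the variables $s_i$.

**Matrix process.** The corresponding rotation-invariant matrix density is
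$$\mathcal P(\mathbf V)=(\det\mathbf V)^{-1-\nu-\beta(N-1)}\,e^{-\frac\beta{\sigma^2}\operatorname{Tr}\mathbf V^{-1}}\prod_{i<j}(s_i+s_j)^{-4\alpha\beta}.$$
It is smooth and positive on the cone of positive definite matrices, because $\prod_{i<j}(s_i+s_j)$ is a symmetric polynomial in the eigenvalues of $\mathbf V^{-1/2}$.

Let $L$ be the generator of the matrix process. Let $L'$ be the diffusion operator with the same second-order part which is symmetric for $\mathcal P$. Then $L-L'$ is a smooth vector field $\mathbf Y(\mathbf V)$, equivariant under conjugation. If $\mathbf V$ is diagonal, $\mathbf Y(\mathbf V)$ commutes with all diagonal sign matrices, so it is diagonal. By (I.3), $L$ and $L'$ agree on functions of distinct eigenvalues, so its diagonal entries vanish when the spectrum is simple. By continuity, $L=L'$.

Equation (I.2) gives $0\le\boldsymbol\Delta\le2N\mathbf V$. Itô's formula then yields $L\Phi\le C_N\Phi$ for $\Phi=\operatorname{Tr}\mathbf V+\operatorname{Tr}\mathbf V^{-1}$ and some constant $C_N$. The sublevel sets of $\Phi$ are compact in the cone, so there is no explosion.

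We now use a standard fact [17]. A non-exploding elliptic diffusion with smooth coefficients on a connected open set, whose generator is symmetric for a smooth positive density, has a stationary probability if and only if this density is integrable. The normalized density is then reversible and attracts every initial condition.

**Integrability and tails.** Put $u_i=\log s_i$, $d_k=u_{k+1}-u_k$ for $k<N$, and $d_N=-u_N$. Then $\log\lambda_k=2(d_k+\dots+d_N)$. The density of $\vec d$ is proportional to
$$\exp\Big(-2\sum_k\nu_kd_k+\beta\sum_{i<j}W(u_j-u_i)-\frac\beta{\sigma^2}\sum_ie^{2u_i}\Big),$$
where
$$W(d)=\log(1-e^{-d})-\frac n2\log(1+e^{-d}). \tag{I.6}$$
Since $n\ge-2$ we have $W\le0$, and $W$ is bounded on $[1,\infty)$. Up to constants, the density is thus at most $\exp(-2\sum\nu_kd_k-\beta\sigma^{-2}e^{-2d_N})$ everywhere. It is at least $\exp(-2\sum\nu_kd_k)$ where all $d_k\ge1$.

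It is therefore integrable if and only if all $\nu_k$ are positive. As $\nu_k/k$ is affine in $k$, this means $\nu>0$ and $\nu_N>0$. The upper bound gives $\mathbb E\lambda_k^r<\infty$ for $0<r<\min_{j\ge k}\nu_j$. The lower bound, with one gap $d_j\ge\frac12\log x$ and the others in $[1,2]$, gives $\mathbb P(\lambda_k>x)\ge \mathrm{const}\cdot x^{-\nu_j}$ for large $x$ and each $j\ge k$. Finally, $j\mapsto\nu_j$ is increasing for $\alpha\le\frac12$ and concave for $\alpha>\frac12$, so $\min_{j\ge k}\nu_j=\min(\nu_k,\nu_N)$. ∎

The Stratonovich point is thus a threshold. For $\alpha\le\frac12$, the condition for stationarity is the scalar one, $\nu>0$, and each eigenvalue has its own exponent $\nu_k$. For $\alpha>\frac12$ the condition is $\nu>\beta(2\alpha-1)\frac{N-1}2$, which fails at large $N$. Close to this instability, when $0<\nu_N\le\nu$, all eigenvalues share the exponent $\nu_N$.

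## I.3 Solvable noise terms

Solvable variants of the Kesten process are found case by case in [1, Sec. III.2.3]. Within the family (I.1), the list can be completed. Let us call (I.1) *solvable* if (I.3) has a positive solution, normalizable or not.

> **Theorem 2.** Let $N\ge2$, $\alpha\in[0,1]$, and let $f>0$ and $g$ be smooth on $I$. Then (I.1) is solvable if and only if one of the following holds:
> - $f^2$ is affine;
> - $\alpha=0$ and $f^4$ is a polynomial of degree at most $2$;
> - $\alpha=\frac14$ and $f^3$ is affine;
> - $\alpha=\frac12$ and $f^2$ is a polynomial of degree at most $2$.

The proof is in App. A. Up to affine changes of $\mathbf V$, the Dyson and Kesten noises are thus the only ones in this family which are solvable in every prescription. The theorem also explains why the noise $\mathbf V\,\mathrm d\mathbf H\,\mathbf V$ had to be read in the sense of Stratonovich in [1].

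# Chapter II. Large matrices between Itô and Stratonovich

From now on we only use the density (I.4), which makes sense for every $\beta>0$. We fix $\beta>0$, $\nu>0$, $\sigma>0$ and $0<\alpha\le\frac12$, and $C$ denotes constants which depend only on these parameters. A dilation of the $s_i$ turns the Gaussian factor into $e^{-\beta\tau s_i^2}$, for any chosen $\tau>0$.

In section II.1 we write a loop equation on the imaginary axis. In sections II.2 and II.3 we deduce the density and the extreme value statistics for $\alpha<\frac12$. The quadratic loop equation of the $O(n)$ model is classical [9]. The use of loop equations to bound moments on small scales follows the work of Bourgade, Mody and Pain on $\beta$-ensembles [18].

## II.1 Loop equation

Let $G(z)=\sum_i\frac z{z+s_i}$. For a spectral parameter $t>0$, we write $G(\mathrm it)=B+\mathrm iA$, so that
$$A=\sum_ia_i,\quad B=\sum_ib_i,\qquad a_i=\frac{ts_i}{t^2+s_i^2},\quad b_i=\frac{t^2}{t^2+s_i^2}.$$
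Note that $a_i\le\frac12$ and $a_i^2+b_i^2=b_i\le1$. Consider the vector field $\mathcal X=\sum_ib_is_i\partial_{s_i}$. From $s_i\partial_{s_i}b_i=-2a_i^2$ and $|s_i\partial_{s_i}a_i|\le a_i$, we get
$$|\mathcal XA|,\ |\mathcal XB|\le\min(A,B). \tag{II.1}$$
We also have $\frac{s_ib_i\mp s_jb_j}{s_i\mp s_j}=b_ib_j\mp a_ia_j$ and $s_i^2b_i=t^2(1-b_i)$. For any smooth function $\Psi$ of $(A,B)$, integration by parts in the variables $u_i=\log s_i$ then gives
$$\boxed{\;\mathbb E[\Psi\Lambda]=-\mathbb E[\mathcal X\Psi]\;} \tag{II.2}$$
with
$$\Lambda=2\nu B-2\sum_ia_i^2-2\beta\tau t^2(N-B)+2\beta\sum_{i<j}\big[(1-2\alpha)b_ib_j-2\alpha a_ia_j\big]. \tag{II.3}$$
There are no boundary terms. Indeed, the density vanishes at collisions, and cutoffs at infinity can be removed because $b_i$, $\Psi$, $\mathcal X\Psi$ and $\Lambda$ are bounded for fixed $N$ and $t$.

**Absence of outliers.** A first consequence is that $s_1$ cannot be far below the other particles: for all $x>0$,
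$$\mathbb E\log_+\frac x{s_1}\le C\Big(\mathbb E\sum_i\arctan\frac x{s_i}+\tau Nx^2\Big). \tag{II.4}$$
To see this, take $\Psi=1/(1+A)$, so that $|\mathcal X\Psi|\le A$. Since $\Lambda\ge2\nu B-A-\beta A^2-2\beta\tau Nt^2$, we obtain
$$2\nu\,\mathbb E\frac B{1+A}\le(2+\beta)\,\mathbb EA+2\beta\tau Nt^2 .$$
If $s_1\le t$, then $B\ge\frac12$ and so $\frac{2B}{1+A}+A\ge1$. Hence $\mathbb P(s_1\le t)\le C(\mathbb EA+\tau Nt^2)$. Integrating against $\mathrm dt/t$ on $(0,x)$ gives (II.4).

## II.2 Density and local law

Let $0<\alpha<\frac12$, and define
$$\boxed{\;\theta=\frac1\pi\arccos\sqrt{2\alpha}\;}\qquad \eta=1-2\theta,\qquad c=\frac{1-2\alpha}{2\theta(1-\theta)},\qquad K=\frac{\sin\pi\theta}{\pi\theta(1-\theta)} .$$
In the rest of this chapter we choose $\tau=cN$, which means $s_i=(cN\sigma^2\lambda_i)^{-1/2}$. On $(0,1)$, let
$$\rho(s)=K\big(\tanh w\cosh\eta w-\eta\sinh\eta w\big),\qquad s=\frac1{\cosh w}.$$
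This is a saddle-point density of the type found in [8, 10], and we claim no novelty for it. We check in App. B that it is a probability density, and that $G_*(z)=\int_0^1\frac z{z+s}\rho(s)\,\mathrm ds$ has two properties. First,
$$G_*(x)\sim\frac{2\pi\theta}{\sin2\pi\theta}\,K\Big(\frac x2\Big)^{2\theta}\qquad(x\to0^+). \tag{II.5}$$
Second, if $NG_*(\mathrm it)=B_*+\mathrm iA_*$, then $(A_*,B_*)$ is a zero of
$$Q(A,B)=(1-2\alpha)B^2-2\alpha A^2-2cNt^2(N-B). \tag{II.6}$$

> **Theorem 3.** Fix $0<\alpha<\frac12$, $\beta>0$ and $\nu>0$. For all $N\ge1$ and $0<x\le1$,
> $$\boxed{\;\mathbb E\,\big|G(x)-NG_*(x)\big|^2\le C\;} \tag{II.7}$$
> In particular, the empirical distribution of the $s_i$ converges weakly in probability to $\rho$. That of the $cN\sigma^2\lambda_i$ converges to a law $\mu$ on $[1,\infty)$ with $\mu([y,\infty))\sim K(4y)^{-\theta}$ as $y\to\infty$.

Since $G(x)$ is a smoothed count of the particles below $x$, this count is correct up to $O(1)$ at every scale. To prove it, we show that $D=G-NG_*$ stays close to a double sector on the imaginary axis, and then apply Cauchy's theorem.

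**Moment bound.** Set
$$p=(1-2\alpha)(B+B_*)+2cNt^2,\qquad q=2\alpha(A+A_*),\qquad M=1+p+q .$$
Subtracting $Q(A_*,B_*)=0$ from $Q=Q(A,B)$ gives
$$Q=p\operatorname{Re}D(\mathrm it)-q\operatorname{Im}D(\mathrm it). \tag{II.8}$$
The positive quantities $A,B,A_*,B_*,Nt^2$ are at most $CM$. Hence $|D(\mathrm it)|\le CM$ and $|Q|\le CM^2$. By (II.1), $|\mathcal XQ|\le CM^2$ and $|\mathcal XM|\le CM$. So $\Psi=Q/M^2$ satisfies $|\mathcal X\Psi|\le C$.

Completing the squares in (II.3) shows that $|\Lambda-\beta Q|\le CB\le CM$. With $\varepsilon=|Q|/M$, equation (II.2) now gives $\beta\,\mathbb E\varepsilon^2\le C\,\mathbb E\varepsilon+C$. Therefore
$$\mathbb E\,\varepsilon(t)^2\le C\qquad\text{for all }t>0. \tag{II.9}$$

**Sector condition.** We claim that there is a constant $\delta\in(0,\frac\pi4]$ such that, for every configuration and every $t$,
$$D(\mathrm it)=re^{\mathrm i\varphi}+E,\qquad r\in\mathbb R,\quad|E|\le C(1+\varepsilon), \tag{II.10}$$
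where $\delta\le\varphi\le\frac\pi2$, and moreover $\varphi\le\frac\pi2-\delta$ when $t\le2$.

Since $B\le N$, equation (II.6) gives $2\alpha A^2\le(1-2\alpha)B^2+|Q|$. The same holds for $(A_*,B_*)$ with $Q=0$. Thus
$$q\le C_1\big(p+\sqrt{\varepsilon M}\big).$$
In the other direction, $(1-2\alpha)B^2\le2\alpha A^2+2cN^2t^2+|Q|$, and again the same holds for $(A_*,B_*)$. For $t\le2$ we have $A_*\ge\frac{Nt}5\int s\rho(s)\,\mathrm ds$, so that $Nt\le Cq$. Enlarging $C_1$ if needed,
$$p\le C_1\big(q+\sqrt{\varepsilon M}\big)\qquad\text{for }t\le2.$$

Let $C_0=\max(2,16C_1^2)$. If $M\le C_0(1+\varepsilon)$, then (II.10) holds with $r=0$ and $\varphi=\frac\pi4$. Otherwise $p+q\ge M/2$ and $C_1\sqrt{\varepsilon M}\le(p+q)/2$. The two inequalities become $q\le(2C_1+1)p$ and, for $t\le2$, $p\le(2C_1+1)q$. The angle $\varphi=\arctan(p/q)$ then lies in the required range. By (II.8), the distance from $D(\mathrm it)$ to the line $\mathbb Re^{\mathrm i\varphi}$ is $|Q|/\sqrt{p^2+q^2}\le3\varepsilon$. This proves the claim.

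**Contour argument.** Fix $0<x\le1$, put $\gamma=2\delta/\pi$, and let
$$\omega(z)=(xz)^\gamma(z+x)^{-2\gamma}.$$
In the right half-plane $|D|\le2N$, and $\omega$ decays as a power at $0$ and at $\infty$. We may therefore rotate the contour of $\int\omega D^2\,\mathrm dz/z$ from the positive imaginary axis to the positive real axis, where the integrand is real. This gives
$$\int_0^\infty\operatorname{Im}\big[\omega(\mathrm it)D(\mathrm it)^2\big]\frac{\mathrm dt}t=0. \tag{II.11}$$

The argument of $\omega(\mathrm it)$ is $\psi=\gamma\big(\frac\pi2-2\arctan\frac tx\big)$. It lies in $(-\delta,\delta)$, and it is at most $-\gamma/2$ when $t>2$, since $x\le1$. In all cases $2\varphi+\psi\in[\frac\gamma2,\pi-\frac\gamma2]$. From (II.10),
$$\operatorname{Im}[\omega D^2]\ge|\omega|\big(r^2\sin\tfrac\gamma2-2|r||E|-|E|^2\big)\ge|\omega|\big(C^{-1}|D|^2-C(1+\varepsilon^2)\big).$$
The modulus $|\omega(\mathrm it)|=\big(\frac{xt}{x^2+t^2}\big)^\gamma$ has a finite integral against $\mathrm dt/t$, which does not depend on $x$. Hence (II.9) and (II.11) give
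$$\mathbb E\int_0^\infty|\omega(\mathrm it)|\,|D(\mathrm it)|^2\,\frac{\mathrm dt}t\le C .$$
Finally, Poisson's formula in the right half-plane and Jensen's inequality give
$$|D(x)|^2\le\frac2\pi\int_0^\infty\frac{xt}{x^2+t^2}\,|D(\mathrm it)|^2\,\frac{\mathrm dt}t,$$
and $\frac{xt}{x^2+t^2}\le|\omega(\mathrm it)|$. This proves (II.7).

Convergence of Stieltjes transforms on an interval implies weak convergence to $\rho$. The tail of $\mu$ follows from $\rho(s)\sim K\theta\,(2/s)^{\eta}$, which gives $\int_0^s\rho\sim K(s/2)^{2\theta}$ as $s\to0$. ∎

## II.3 Extreme value statistics

We characterize the limiting point process by its conditional distributions, as was done for the Sine$_\beta$ process in [19]. Consider a random sequence $0<\xi_1\le\xi_2\le\cdots$ with $\sum1/\xi_j<\infty$. We call its law *Gibbs* if, for each $k$, the conditional density of $(\xi_1,\dots,\xi_k)$ given $(\xi_j)_{j>k}$ is proportional to
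$$\prod_{i\le k}\Bigg[\xi_i^{\,2\nu-1+2\beta(1-2\alpha)(i-1)}\prod_{j>i}\frac{(1-\xi_i/\xi_j)^\beta}{(1+\xi_i/\xi_j)^{\beta n/2}}\Bigg] \tag{II.12}$$
on $0<\xi_1<\dots<\xi_k<\xi_{k+1}$.

> **Theorem 4.** Fix $0<\alpha<\frac12$, that is $-2<n<2$, together with $\beta>0$ and $\nu>0$. There is exactly one Gibbs law under which $\xi_j\sim j^{1/(2\theta)}$ almost surely. Let $\ell_N=2(KN)^{-1/(2\theta)}$. For each $k$, the vector $(s_1,\dots,s_k)/\ell_N$ converges in law to $(\xi_1,\dots,\xi_k)$ as $N\to\infty$. Equivalently,
> $$\boxed{\;\frac{4c\sigma^2}{K^{1/\theta}N^{1/\theta-1}}\,(\lambda_1,\dots,\lambda_k)\ \xrightarrow{\ \rm law\ }\ (\xi_1^{-2},\dots,\xi_k^{-2})\;}$$

We prove tightness, identify the limit points as Gibbs laws with this growth, and show that there is only one such law.

**Tightness.** Let $y^N=(\ell_N/s_1,\dots,\ell_N/s_N,0,\dots)$. This is a non-increasing sequence in $\ell^1$. Set $G_N(x)=G(\ell_Nx)=\sum_j\frac{xy^N_j}{1+xy^N_j}$ and $\kappa=\frac{2\pi\theta}{\sin2\pi\theta}$. By (II.5) and (II.7), for every $x>0$,
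$$\limsup_{N\to\infty}\mathbb E\,\big|G_N(x)-\kappa x^{2\theta}\big|^2\le C. \tag{II.13}$$
Since $2\theta<1$, we have $N\ell_N\to0$. Using $\arctan r\le\frac{2r}{1+r}$ in (II.4) with $x=\ell_N$, we find that $\mathbb E\log_+y_1^N$ is bounded.

If $G_N(x)<k/2$, then $xy^N_k<1$, and so $\sum_{j\ge k}y_j^N\le2G_N(x)/x$. By (II.13), choosing first $x$ and then $k$ large makes this sum small with high probability, for all large $N$. Together with the bound on $y_1^N$, this shows that $y^N$ is tight in $\ell^1$.

**Growth of limit points.** Let $y$ be a limit in law along a subsequence, and let $G_\infty(x)=\sum_j\frac{xy_j}{1+xy_j}$. By Fatou's lemma, $\mathbb E|G_\infty(x)-\kappa x^{2\theta}|^2\le C$. With $x_l=l^{1/(2\theta)}$, the series $\sum_l\big(G_\infty(x_l)/l-\kappa\big)^2$ has finite mean. As $G_\infty$ is increasing, $G_\infty(x)\sim\kappa x^{2\theta}$ almost surely when $x\to\infty$. In particular all $y_j$ are positive, and we set $\xi_j=1/y_j$.

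Karamata's Tauberian theorem for Stieltjes transforms [20, Thm. 1.7.4] states the following. If $U$ is non-decreasing, $0<a<1$ and $\int_0^\infty\frac{\mathrm dU(s)}{x+s}\sim\frac{\pi a}{\sin\pi a}x^{a-1}$ as $x\to\infty$, then $U(x)\sim x^a$. Applied to the counting function of the $\xi_j$, it gives $\xi_j\sim j^{1/(2\theta)}$.

**Gibbs property of limit points.** For $N>k$, the conditional density of the first $k$ points $s_i/\ell_N$ is proportional to (II.12) times $\exp(-\beta cN\ell_N^2\sum_{i\le k}\xi_i^2)$, and $N\ell_N^2\to0$. Each pair factor in (II.12) is at most $1$, because $W\le0$. By dominated convergence, this conditional law is continuous in total variation as a function of $N\ell_N^2\ge0$ and of $(y_j)_{j>k}\in\ell^1$, wherever $y_{k+1}>0$. The invariance of $y^N$ under resampling of its first $k$ coordinates therefore passes to the limit. So $\xi$ is Gibbs.

**Uniqueness.** We use the Holley–Preston inequality [21]. If two probability densities on $\mathbb R^k$ satisfy
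$$\pi(u)\,\pi'(u')\le\pi(u\wedge u')\,\pi'(u\vee u')\quad\text{for all }u,u',$$
then $\pi'$ stochastically dominates $\pi$.

In the variables $u_i=\log\xi_i$, the logarithm of the conditional density is an affine function plus $\beta\sum_{i\le k,\,j>i}W(u_j-u_i)$, where we set $W=-\infty$ on $(-\infty,0]$. This extended function is concave, since for $d>0$ and $n\ge-2$,
$$W''(d)=-\frac1{4\sinh^2(d/2)}-\frac n{8\cosh^2(d/2)}<0 .$$
Take two sequences $u,u'$ with $u_j\le u_j'$ for $j>k$. Beyond index $k$, the sequence $u\wedge u'$ equals $u$ and $u\vee u'$ equals $u'$. For each pair $i<j$, the increments of $u\wedge u'$ and $u\vee u'$ lie between $u_j-u_i$ and $u_j'-u_i'$, and have the same sum. Concavity of $W$ thus gives the Holley–Preston condition. Hence the law (II.12) is stochastically increasing in $(\xi_j)_{j>k}$.

Now let $\xi$ and $\xi'$ be independent, with Gibbs laws and the stated growth, and let $r>1$. The sequence $r\xi'$ is also Gibbs, by homogeneity of (II.12). The event $\mathcal E_k=\{\xi_j\le r\xi_j'\text{ for all }j>k\}$ has probability tending to $1$. Let $\chi$ be a bounded continuous increasing function of finitely many coordinates. For large $k$, conditioning on the coordinates beyond $k$ gives
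$$\mathbb E\chi(\xi)\le\mathbb E\chi(r\xi')+2\|\chi\|_\infty\,\mathbb P(\mathcal E_k^c).$$
We let $k\to\infty$, then $r\to1$, and exchange the roles of $\xi$ and $\xi'$. The two laws coincide. ∎

## II.4 Links with the Dyson Brownian motion above a wall

The family (I.4) joins two results which appear in different chapters of [1]. Take $\beta=2$, $\alpha=\frac18$ and $m=-\sigma^2/8$, so that $n=-1$ and $\nu=1$. Then (I.4) reads
$$\prod_is_i\,e^{-2s_i^2/\sigma^2}\ \prod_{i<j}(s_j-s_i)(s_j^2-s_i^2).$$
Up to a dilation, this is the large-time law of a Dyson Brownian motion conditioned to have survived above an absorbing wall [1, Sec. II.2.3]. Our formulas give $\theta=\frac13$ and $2c=\frac{27}8$. They reproduce the divergence $s^{-1/3}$ of the density and the edge position $(3/2)^{3/2}$ found there.

# Chapter III. The Stratonovich point

As $\alpha\to\frac12$, the exponent $\theta$ vanishes and the power $1/\theta-1$ diverges. In section III.1 we find the growth which replaces it, and in section III.2 we give a fermionic interpretation. We return to $s_i=\lambda_i^{-1/2}$, so that $\tau=1/\sigma^2$. Here $\nu=-\beta m/\sigma^2$, and $\nu>0$ means $m<0$.

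## III.1 Large-N behaviour

> **Theorem 5.** Let $\alpha=\frac12$, and fix $\beta>0$, $\sigma>0$ and $m<0$. Put $L_N=\pi\sigma\sqrt{2N/|m|}$. Under (I.4), the empirical distribution of the $\log\lambda_i/L_N$ converges weakly in probability to the density $2(1-y)$ on $[0,1]$. Moreover,
> $$\boxed{\;\frac{\log\lambda_1}{L_N}\longrightarrow1\quad\text{in probability}\;}$$

The proof turns the loop equation into a differential equation for the counting function $F(t)=\frac2\pi\sum_i\arctan(t/s_i)$. We have $tF'=\frac2\pi A$, and a term-by-term comparison gives $|F-B|\le CA$. Equation (II.3) now reads
$$\Lambda=2\nu B-\beta A^2+(\beta-2)\sum_ia_i^2-2\beta\tau t^2(N-B).$$

**Initial condition.** The choice $\Psi=1$ gives $\mathbb EA^2\le CN$ and $\mathbb E(N-B)\le CN/t^2$ for all $t$. Also,
$$N-F(N^{-1/2})\le\big(N-B+CA\big)\big|_{t=N}+\frac2\pi\int_{N^{-1/2}}^NA\,\frac{\mathrm dt}t .$$
The right-hand side has mean $O(\sqrt N\log N)$. Hence $F(N^{-1/2})/N\to1$ in probability.

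**Differential equation.** Let $t\le N^{-1/2}$, and redefine $Q=2\nu B-\beta A^2$ and $M^2=1+B+A^2$. Then $|\Lambda-Q|\le CM$. By (II.1), $\Psi=Q/M^2$ satisfies $|\mathcal X\Psi|\le C$. As in (II.9), we obtain $\mathbb E[Q^2/M^2]\le C$.

Put $Y=\sqrt{1+F}$. Then $|2\nu Y^2-\beta A^2-Q|\le CM$ and $M\le C(Y+A)$. Dividing by $\sqrt{2\nu}\,Y+\sqrt\beta A$ shows that $\sqrt{2\nu}\,Y-\sqrt\beta A$ has a bounded second moment. With $v=\frac1\pi\sqrt{2\nu/\beta}$, this means
$$t\frac{\mathrm dY}{\mathrm dt}=\frac A{\pi Y}=v+\frac{\varepsilon(t)}Y,\qquad\mathbb E\,\varepsilon(t)^2\le C. \tag{III.1}$$

**Density.** Note that $L_N=2\sqrt N/v$. For $0\le y\le2$, let $t_y=N^{-1/2}e^{-yL_N/2}$ and $Z(y)=Y(t_y)/\sqrt N$. The function $Z$ is positive, continuous and decreasing. Moreover $Z(0)\le\sqrt{1+1/N}$, and $Z(0)\to1$ in probability. Integrating (III.1) and using monotonicity gives
$$Z(y)\,\big|Z(y)-Z(0)+y\big|\le\frac J{\sqrt N},\qquad J=\frac1v\int_0^2|\varepsilon(t_{y'})|\,\mathrm dy',\qquad\mathbb EJ^2\le C. \tag{III.2}$$
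As long as $Z(y)\ge N^{-1/4}$, it is within $JN^{-1/4}$ of $Z(0)-y$. It therefore reaches $N^{-1/4}$ at a point which tends to $1$ in probability, and it stays below this value afterwards. Thus $F(t_y)/N\to(1-y)_+^2$ in probability.

The $i$-th term of $F(t_y)$ is $\frac2\pi\arctan\exp\frac12(\log\lambda_i-yL_N-\log N)$. As a function of $\log\lambda_i/L_N$, it tends to the indicator of $(y,\infty)$, uniformly away from $y$. The proportion of eigenvalues above $e^{yL_N}$ therefore tends to $(1-y)_+^2$ for $0<y<2$. This proves the first statement, and the lower bound on $\lambda_1$.

**Largest eigenvalue.** Fix $1<y\le2$. For large $N$, we have $Z(y)-Z(0)+y\ge\frac{y-1}2$. Then (III.2) gives $Y(t_y)\le\frac{2J}{y-1}$, so that $\mathbb EF(t_y)$ is bounded in $N$. By (II.4), $\mathbb E\log_+(t_y/s_1)$ is bounded as well. Since
$$\log\lambda_1\le yL_N+\log N+2\log_+(t_y/s_1),$$
and $y>1$ is arbitrary, the upper bound follows. ∎

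## III.2 Fermions at positive temperature

For $\beta=2$ in the Itô prescription, the variables $x_i=\log\lambda_i$ are free fermions in the ground state of a Morse potential [1, 2]. They are again free fermions in the Stratonovich prescription, but at positive temperature. Indeed, Cauchy's determinant gives
$$\prod_{i<j}\Big(\frac{s_j-s_i}{s_i+s_j}\Big)^2=\det_{1\le i,j\le N}\frac1{\cosh\frac{x_i-x_j}4}.$$
The density of $\vec x$ is thus proportional to $\det\langle x_i|\hat\varrho|x_j\rangle$, with
$$\hat\varrho=e^{-U(\hat x)/2}\,\frac{4\pi}{\cosh2\pi\hat p}\,e^{-U(\hat x)/2},\qquad U(x)=\nu x+\frac2{\sigma^2}e^{-x}.$$
This is the canonical ensemble of $N$ fermions with one-particle Boltzmann operator $\hat\varrho$. Such a rewriting of the $O(2)$ model is due to Kostov [22]. Piecewise linear densities on a scale $\sqrt N$ are also familiar from the ABJM matrix model and its relatives, where they are obtained by saddle-point and Fermi gas methods [23, 24].

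# Conclusion

The matrix Kesten process has an explicit reversible measure in every prescription, and the prescription plays the role of the loop weight in the $O(n)$ model. Between Itô and Stratonovich, the tail exponent of the limiting spectrum decreases continuously from $\frac12$ to $0$. At the Stratonovich point, the largest eigenvalue is exponential in $\sqrt N$. Beyond it, a large matrix with fixed parameters has no stationary state.

Several questions remain open. Theorem 4 characterizes the limiting point process but does not give its correlation functions. Theorem 5 gives the order of $\log\lambda_1$ but not its fluctuations, for which the Fermi gas is a natural tool when $\beta=2$. Finally, we have only treated the stationary state, and we do not know whether the finite-time solution of [2] has a counterpart for $\alpha>0$.

# Appendices

## A. Classification of solvable noise terms

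We prove Theorem 2. The chamber $\lambda_1>\dots>\lambda_N$ in $I^N$ is convex. So (I.3) has a solution if and only if $\partial_y\phi(x,y)=\partial_x\phi(y,x)$ for $x\neq y$. Let
$$T[k]=k(y)-k(x)-\frac{y-x}2\big(k'(x)+k'(y)\big).$$
For any positive function $k$,
$$\partial_y\frac{k(y)}{k(x)(x-y)}-\partial_x\frac{k(x)}{k(y)(y-x)}=\frac{T[k^2]}{k(x)k(y)(x-y)^2}.$$
With $h=f^2$, solvability is therefore equivalent to
$$(1-2\alpha)\,T[h^2]+2\alpha\sqrt{h(x)h(y)}\;T[h]=0\qquad\text{for all }x,y\in I. \tag{A.1}$$

**Sufficiency.** $T$ vanishes on polynomials of degree at most $2$. This settles all cases except $\alpha=\frac14$ with $f^3$ affine and non-constant. In that case, an affine change of variable reduces to $h(x)=x^{2/3}$. With $x=a^3$ and $y=b^3$,
$$T[h^2]+ab\,T[h]=(b^2-a^2)(a^2+ab+b^2)-(b^3-a^3)(a+b)=0 .$$

**Necessity.** Expand in $d=y-x$ around the midpoint:
$$T[k]=-\frac{d^3}{12}k'''-\frac{d^5}{480}k^{(5)}+O(d^7),\qquad\sqrt{h(x)h(y)}=h\Big(1+\frac{d^2}8(\log h)''+O(d^4)\Big).$$
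The order $d^3$ of (A.1) is $(1-2\alpha)(h^2)'''+2\alpha hh'''=0$, that is,
$$(1-\alpha)\,hh'''+3(1-2\alpha)\,h'h''=0. \tag{A.2}$$
The order $d^5$ is $(1-2\alpha)(h^2)^{(5)}+2\alpha hh^{(5)}+10\alpha h(\log h)''h'''=0$. Subtracting the second derivative of the order $d^3$ equation gives
$$\alpha\Big[2h'h^{(4)}-\Big(4h''-\frac{5h'^2}h\Big)h'''\Big]=0. \tag{A.3}$$

For $\alpha=0$, $\frac12$ and $1$, equation (A.2) says respectively that $(h^2)'''=0$, that $h'''=0$, and that $h'$ is constant. For any other $\alpha$, it reads $hh'''=-\gamma h'h''$, with $\gamma=\frac{3(1-2\alpha)}{1-\alpha}\ne0$. In particular $h$ is analytic.

Suppose that $h$ is not affine. Then $h'$, $h''$ and $h'''$ are non-zero on some subinterval. The logarithmic derivative of (A.2) gives $\frac{h^{(4)}}{h'''}=\frac{h''}{h'}-(\gamma+1)\frac{h'}h$ there, so (A.3) becomes
$$2hh''=(3-2\gamma)\,h'^2 .$$
The logarithmic derivative of this relation gives $1-\gamma=3-2\gamma$. Hence $\gamma=2$, which means $\alpha=\frac14$. Then $2hh''+h'^2=0$, that is $(h^{3/2})''=0$, and this extends to $I$ by analyticity. ∎

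## B. The limiting density

Let $0<\alpha<\frac12$, so that $\sin\frac{\pi\eta}2=\cos\pi\theta=\sqrt{2\alpha}$ and $1-\eta^2=4\theta(1-\theta)$. For $\cosh\zeta=1/z$ and $|\operatorname{Im}\zeta|<\pi$, define
$$\tilde G(z)=\frac{2z^2}{1-\eta^2}\left[1+\frac{\sinh\zeta\sinh\eta\zeta-\eta\cosh\zeta\cosh\eta\zeta}{\cos\pi\theta}\right].$$

**Identification with $G_*$.** The bracket is even in $\zeta$, so it is an analytic function of $1/z$ on $\mathbb C\setminus(-\infty,-1]$, real on the real axis. Its derivative with respect to $1/z$ is
$$\frac{1-\eta^2}z\cdot\frac{\sinh\eta\zeta}{\cos\pi\theta\,\sinh\zeta}.$$
At $\zeta=\mathrm i\pi/2$, which is $z=\infty$, the bracket vanishes and the last fraction equals $1$. Thus $\tilde G$ is analytic outside $[-1,0]$, and $\tilde G(\infty)=1$. It is bounded near $-1$. As $z\to0$, we have $e^\zeta\sim2/z$, and so
$$\tilde G(z)\sim\frac{(z/2)^{2\theta}}{(1-\theta)\cos\pi\theta}=\frac{2\pi\theta}{\sin2\pi\theta}\,K\Big(\frac z2\Big)^{2\theta}.$$
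The point $z=-s+\mathrm i0$, with $s=1/\cosh w$, corresponds to $\zeta=w-\mathrm i\pi$. Substitution gives $\operatorname{Im}\tilde G(-s+\mathrm i0)=\pi s\rho(s)$. Cauchy's formula for $\tilde G(z)/z$ then shows that $\tilde G=G_*$, which proves (II.5). The density $\rho$ is positive since $\tanh w>\eta\tanh\eta w$, and its mass is $\tilde G(\infty)=1$.

**Quadratic relation.** The point $z=\mathrm it$, with $t=1/\sinh w$, corresponds to $\zeta=w-\mathrm i\pi/2$. With $k=\frac{2t^2}{1-\eta^2}$, we find
$$G_*(\mathrm it)=k\,\big(X_1-1+\mathrm i\,X_2\tan\pi\theta\big),$$
where
$$X_1=\cosh w\cosh\eta w-\eta\sinh w\sinh\eta w,\qquad X_2=\cosh w\sinh\eta w-\eta\sinh w\cosh\eta w .$$
These satisfy $X_1^2-X_2^2=\cosh^2w-\eta^2\sinh^2w=1+2/k$. Therefore
$$(1-2\alpha)B_*^2-2\alpha A_*^2=N^2k^2\sin^2(\pi\theta)\,\big[(X_1-1)^2-X_2^2\big]=2Nk\sin^2(\pi\theta)\,(N-B_*).$$
Since $k\sin^2\pi\theta=ct^2$, this is the relation $Q(A_*,B_*)=0$ of (II.6).
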